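# Worst-Case Optimal Data Recording and Consistency Testing for Relative Pose Estimation with UWB-IO Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many Ultra Wide Band (UWB) ranges two robots with inertial odometers (IO) must record, and how many they must compare at once, when estimating their relative position and yaw. The bounds are worst-case over finite measurement logs. The error tolerance $\delta$ is known, reported ranges are at least $2\delta$, and recorded samples are chosen from the complete log. Firstly, we construct eight ranges for ground robots, and nine for aerial robots, that no pose fits, although deleting any one of them leaves an exact fit. Secondly, these numbers are optimal: eight or nine selected samples represent any log up to a constant factor in $\delta$, with no excitation condition. The optimal numbers are seven and eight for outlier-free logs, and $8(q+1)$ and $9(q+1)$ for arbitrary logs when a pose may disregard $q$ samples. Thirdly, for a factor $1+\varepsilon$, the optimal number of samples is $\Theta(\varepsilon^{-1})$ on the ground and $\Theta(\varepsilon^{-3/2})$ in the air.

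## I. Introduction

Two robots without a common reference frame can recover their relative pose from odometry and a sequence of ranges. Ze et al. [1] use this to control nonholonomic formations without persistent excitation of the relative motion. Their estimator reuses recorded samples and converges under a sufficiently excited (SE) condition, namely full rank of a data matrix. This takes at least seven ranges in 2D and eight in 3D. Outliers are screened by comparing pairs of samples through a triangle inequality. Since the pose has only three or four degrees of freedom, it is natural to ask whether fewer samples could be recorded, and whether pairs are enough to compare.

Earlier work on these questions falls into three groups. The first counts solutions. Three planar ranges generically leave at most six poses [2], and four generically leave one (see [3]). Singular motions of the aerial problem are studied in [4]. These counts do not say whether a given informative log contains a small informative subset.

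The second group designs selection rules. Samples can be recorded according to singular values [5] or chosen as key nodes [6]. Outliers can be removed by pairwise consistency [7] or by consistency of larger groups, with groups of four used for ranges to a planar beacon [8].

The third group is geometric. With aligned frames, each range confines the unknown translation to a sphere in $\mathbb R^n$, and spheres have a common point whenever every $n+2$ of them do [9]. Dimension counting gives such bounds for general hypersurfaces [10]. Well-conditioned bases give approximate versions [11], [12]. For a factor $1+\varepsilon$, the polynomial coresets of [13] yield $O(\varepsilon^{-3})$ samples in our 2D problem and $O(\varepsilon^{-4})$ in 3D. We know of no matching lower bounds for unaligned frames.

The difficulty is that range constraints form a small part of the function space that they span. A planar sample has five parameters, yet to attain the dimension bound each sample must be fitted by seven of eight common poses. Our contributions, summarized in Table I, are as follows.

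First, we give explicit configurations that attain the dimension bound in both 2D and 3D. The single unknown yaw angle therefore raises the required group size from $n+2$ to $n+6$. Second, combining these configurations with known selection techniques [11], [14] gives the exact number of samples to record. In particular, the minimal sample count of [1] cannot be lowered in the worst case, although its rank condition is not needed for selecting the samples. Third, we determine the optimal exponent for a factor $1+\varepsilon$, and show that a greedy rule attains it.

**Table I. Optimal worst-case numbers of samples under Assumption 1. The factor $\kappa$ is the allowed enlargement of the tolerance.**

| Task | 2D, $\kappa\ge30$ | 3D, $\kappa\ge34$ | Dimension $n$, $\kappa=1+\varepsilon$ |
|---|---|---|---|
| Test consistency | $8$ | $9$ | $\Theta(\varepsilon^{-n/2})$ |
| Record an outlier-free log | $7$ | $8$ | $\Theta(\varepsilon^{-n/2})$ |
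| Record any log, allowing $q$ misses | $8(q+1)$ | $9(q+1)$ | $\Theta((q+1)\varepsilon^{-n/2})$ |

Section II formulates the problem. Section III presents the constructions and theorems, Section IV relates them to the scheme of [1], and Section V concludes. The proofs are in the Appendix.

**Notations:** The dimension is $n\in\{2,3\}$, and $L=n+6$. The rotation by $\theta$ about the vertical axis is $R_\theta$. Horizontal vectors are identified with complex numbers, on which $R_\theta$ acts as multiplication by $z=e^{\mathrm i\theta}$.

## II. Preliminaries and Problem Formulation

### A. Robot Models

As in [1], each robot can drive forward, turn, and, if $n=3$, move vertically. It can therefore visit any finite sequence of positions. Robots $i$ and $j$ have odometry frames $\mathcal O_i$ and $\mathcal O_j$ with a common vertical direction. The unknown *pose* $g=(p,\theta)$ maps a point $b$ of $\mathcal O_j$ to the point $p+R_\theta b$ of $\mathcal O_i$. Moving the origins of the frames only reparametrizes the poses, so we place them freely.

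### B. UWB Measurements and Recorded Data

A *sample* $s=(a,b,d)$ consists of the odometer positions $a,b\in\mathbb R^n$ of robots $i,j$ and a reported range $d>0$. The range predicted by $g$ is
$$\rho_s(g)=\|p+R_\theta b-a\|.$$
The pose *fits $s$ within $\delta$* if $|\rho_s(g)-d|\le\delta$. By the triangle inequality, bounded odometer errors can be included in $\delta\ge0$.

A *log* $D$ is a finite list of samples, with repetitions allowed. Let $F^q_\delta(D)$ be the set of poses that fit all but at most $q$ samples of $D$ within $\delta$, and write $F_\delta=F_\delta^0$. The log is *consistent* if $F_\delta(D)\neq\emptyset$. Every outlier-free log is consistent.

**Assumption 1.** Every reported range satisfies $d\ge2\delta$.

### C. Objective

For $\kappa\ge1$, a sublist $S$ of $D$ is a *$(\kappa,q)$-stack* if
$$F^q_\delta(S)\subseteq F^q_{\kappa\delta}(D).$$
The inclusion $F^q_\delta(D)\subseteq F^q_\delta(S)$ always holds. A stack thus keeps every pose that explains the log, and admits no pose that the whole log would exclude at tolerance $\kappa\delta$. Over all pairs $(D,\delta)$ satisfying Assumption 1, define the following numbers.

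- $K_q(\kappa)$ is the least $k$ such that every log has a $(\kappa,q)$-stack of at most $k$ samples.
- $K_*(\kappa)$ is the least $k$ such that every consistent log has a $(\kappa,0)$-stack of at most $k$ samples.
- $H(\kappa)$ is the least $k$ such that $F_{\kappa\delta}(D)\ne\emptyset$ whenever all sublists of at most $k$ samples are consistent.

A test that never rejects genuine data must accept every consistent group. Hence $H(\kappa)$ is the smallest group size with which such a test can certify a log. Our objective is to determine these three numbers. Two known results are needed.

**Lemma 1** (Auerbach; see [11, Proposition 2.2]). Every finite family of vectors in a real vector space contains a basis of its span in which each member of the family has all its coefficients in $[-1,1]$.

Any basis of maximal absolute determinant has this property, by Cramer's rule.

**Lemma 2** (Yomdin–Gromov; see [15]). Let $Y\subseteq[-1,1]^N$ be a semialgebraic set of dimension at most $n$, described by polynomials whose degrees sum to at most $\beta$. There is a constant $C=C(N,n,\beta)$ such that $Y$ is the union of the images of at most $C$ twice continuously differentiable maps $\chi:(0,1)^n\to Y$, whose partial derivatives of order at most two are bounded by $C$.

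## III. Methods

We first express the ranges in a function space of dimension $L$ (Section III-A). We then construct logs that use all of its dimensions (Section III-B). Finally, we select samples for a constant factor (Section III-C) and for a factor close to one (Section III-D).

### A. Linear Form of the Measurements

Expanding the squared range gives
$$\rho_s^2=\|p\|^2-2a^Tp+2b^TR_\theta^Tp-2a^TR_\theta b+\|a\|^2+\|b\|^2 .$$
As a function of the pose, $\rho_s^2$ therefore belongs to
$$\mathcal V=\operatorname{span}\{1,\ \|p\|^2,\ p_1,\dots,p_n,\ (R_\theta^Tp)_1,\ (R_\theta^Tp)_2,\ \cos\theta,\ \sin\theta\},$$
and $\dim\mathcal V\le L$. This is the parametrization behind [1], where subtracting consecutive samples removes $\|p\|^2$ and leaves $n+4$ unknowns. Define the normalized residual
$$\varphi_s=\frac{\rho_s^2-d^2-\delta^2}{2d}\in\mathcal V .$$

**Lemma 3.** Under Assumption 1, $g$ fits $s$ within $\delta$ if and only if $|\varphi_s(g)|\le\delta$. If $|\varphi_s(g)|\le\lambda\delta$ with $\lambda\ge1$, then $g$ fits $s$ within $\min\{2\lambda,\,4\lambda-3\}\,\delta$.

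Call a sample of a log *essential* if some pose fits all the other samples within $\delta$ but misses this one by more than $\kappa\delta$.

**Lemma 4.** For every $\kappa\ge1$ and $q\ge0$:

(a) $H\le K_0$, $K_*\le K_0$ and $K_q\le(q+1)K_0$.

(b) If a log satisfying Assumption 1 has $k$ essential samples, then $K_q\ge(q+1)k$. If that log is consistent, then also $K_*\ge k$.

*Proof.* See Appendix A for both lemmas. ∎

### B. Logs in Which Every Range Is Essential

For ground robots, each row of Table II defines two samples, $(a,b,d)$ and $(-a,-b,d)$. Each column defines two poses, with rotation $z$ and translations $\pm p$.

**Table II. Eight planar samples and eight poses. The entries are $c=a-zb$.**

| $(a,\ b,\ d^2)$ | $z=1$, $p=4$ | $z=-1$, $p=4\mathrm i$ | $z=\mathrm i$, $p=2+4\mathrm i$ | $z=-\mathrm i$, $p=2-4\mathrm i$ |
|---|---|---|---|---|
| $(2,\ 1,\ 25)$ | $1$ | $3$ | $2-\mathrm i$ | $2+\mathrm i$ |
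| $(-\mathrm i,\ 2\mathrm i,\ 25)$ | $-3\mathrm i$ | $\mathrm i$ | $2-\mathrm i$ | $-2-\mathrm i$ |
| $(1-\mathrm i,\ 1+\mathrm i,\ 20)$ | $-2\mathrm i$ | $2$ | $2-2\mathrm i$ | $0$ |
| $(1+\mathrm i,\ 1-\mathrm i,\ 20)$ | $2\mathrm i$ | $2$ | $0$ | $2+2\mathrm i$ |

For aerial robots, write $\mathbb R^3=\mathbb C\times\mathbb R$ and let $\omega=e^{2\pi\mathrm i/3}$. Each row $(\alpha,h,d^2)$ of Table III defines three samples, and each column $(\beta,\zeta)$ defines three poses, by
$$a=(\omega^k\alpha,\ h),\quad b=(-\omega^{-k}\alpha,\ 0);\qquad p=(\omega^l\beta,\ \zeta),\quad z=\omega^{2l},\tag{1}$$
where $k,l\in\{0,1,2\}$.

**Table III. Nine spatial samples and nine poses. The entries are $\big(|\beta+\alpha|^2,\ |\beta-2\alpha|^2,\ (\zeta-h)^2\big)$.**

| $(\alpha,\ h,\ d^2)$ | $\beta=1$, $\zeta=\sqrt3$ | $\beta=\mathrm i$, $\zeta=-\sqrt3$ | $\beta=1+\mathrm i$, $\zeta=0$ |
|---|---|---|---|
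| $(2\mathrm i,\ -1/\sqrt3,\ 31/3)$ | $(5,\ 17,\ 16/3)$ | $(9,\ 9,\ 4/3)$ | $(10,\ 10,\ 1/3)$ |
| $(2,\ 1/\sqrt3,\ 31/3)$ | $(9,\ 9,\ 4/3)$ | $(5,\ 17,\ 16/3)$ | $(10,\ 10,\ 1/3)$ |
| $(1+\mathrm i,\ 0,\ 8)$ | $(5,\ 5,\ 3)$ | $(5,\ 5,\ 3)$ | $(8,\ 2,\ 0)$ |

**Theorem 1.** For $n=2$ and $n=3$, these samples and poses can be numbered $s_1,\dots,s_L$ and $g_1,\dots,g_L$ so that:

(i) $g_k$ fits every sample other than $s_k$ exactly, and misses $s_k$ by more than $1$;

(ii) no pose fits all $L$ samples within $1/16$.

Consequently, for every $\kappa\ge1$ and $q\ge0$,
$$H(\kappa)\ge n+6,\qquad K_*(\kappa)\ge n+5,\qquad K_q(\kappa)\ge(q+1)(n+6).$$

*Proof.* See Appendix B. ∎

### C. Data Recording with a Constant Factor

To select a stack, apply Lemma 1 to the functions $\varphi_s$. For a consistent log, apply it to these functions modulo constants. Neither selection requires an estimate of the pose.

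**Theorem 2.** Under Assumption 1, the bounds of Theorem 1 are attained:
$$H(\kappa)=n+6\quad\text{and}\quad K_q(\kappa)=(q+1)(n+6)\qquad\text{for }\kappa\ge2n+12,$$
$$K_*(\kappa)=n+5\qquad\text{for }\kappa\ge4n+22 .$$

*Proof.* See Appendix C. ∎

**Remark 1.** For $\delta=0$ the factor $\kappa$ plays no role. The proofs then show that the Helly number of range constraints is exactly $8$ in 2D and $9$ in 3D. That is, a log has an exact solution whenever every $8$, respectively $9$, of its samples do, and no smaller number suffices.

### D. Data Recording with a Factor Close to One

For a smaller factor, we enlarge the basis by the classical rule of adding the most violated constraint [16].

**Algorithm 1.**

1. Let $B\subseteq D$ be the basis given by Lemma 1 for the functions $\varphi_s$. Set $S=B$.
2. While some $g\in F_\delta(S)$ has $\max_{s\in D}|\varphi_s(g)|>(1+\varepsilon/4)\delta$, choose any such $g$ and add to $S$ a sample attaining this maximum.

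**Theorem 3.** Under Assumption 1, there are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/3$ and $q\ge0$, each of
$$H(1+\varepsilon),\qquad K_*(1+\varepsilon),\qquad \frac{K_q(1+\varepsilon)}{q+1}$$
lies between $c\,\varepsilon^{-n/2}$ and $C\varepsilon^{-n/2}$. Algorithm 1 always returns a $(1+\varepsilon,0)$-stack of at most $C\varepsilon^{-n/2}$ samples.

*Proof.* See Appendix D. ∎

**Remark 2.** The exponent is $n/2$ although the pose has $n+1$ degrees of freedom. One dimension is saved because similar samples are all monotone along a common line of sight. The remaining dimensions are handled by Lemma 2 and a packing argument modelled on Dudley's approximation of convex bodies [17]. The resulting constant $C$ is large, and no running time is claimed for Step 2.

## IV. Examples

### A. The SE Condition

Delete $s_L$ from either log of Theorem 1. What remains is exact data for the pose $g_L$. By Theorem 1(i), the $n+5$ remaining functions $\rho_s^2-d^2$ are linearly independent and vanish at $g_L$, so they are independent modulo constants. Their $n+4$ consecutive differences are then independent modulo constants as well, which is the SE condition of [1]. Yet deleting any further sample admits a second pose. On these logs, no estimator can determine the pose from fewer ranges than the linear method of [1] uses.

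The SE condition itself is not necessary. Let robot $j$ move along a horizontal line and stop at two points. During each stop, let robot $i$ take exact ranges from $n+1$ affinely independent positions. Trilateration fixes both points, and hence the pose. The data matrix of [1] is singular, because all displacements of robot $j$ are parallel. Theorem 2 still selects at most $n+5$ samples that determine the pose.

### B. Outlier Detection

In both logs of Theorem 1, any two ranges differ by less than the distance between the corresponding points $a$. The triangle test of [1] therefore accepts every sample. So does any test that accepts all consistent groups and examines at most $n+5$ samples at a time.

A similar failure occurs for the circular localization motions of [1]. Take planar circles of equal radius $r$, with angular velocities in the ratio $3:1$, as in the setting $0.6$ and $0.2$ rad/s given there. Sample seven times per period, and suppose that the UWB reading is frozen at $\sqrt2\,r$. With $\gamma=e^{2\pi\mathrm i/7}$ and suitable frames, the samples are $(r\gamma^{3k},r\gamma^k,\sqrt2\,r)$ for $k=0,\dots,6$.

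The pose $p=-r\gamma^{3l}$, $z=-\gamma^{2l}$ predicts the squared range $r^2|1+\gamma^{m}+\gamma^{3m}|^2$, where $m=k-l$. The differences of $\{0,1,3\}$ cover each nonzero residue modulo $7$ once, so this equals $2r^2$ whenever $k\ne l$. Thus any six of the frozen readings are fitted exactly.

No pose fits all seven exactly. The mean of the seven predicted squared ranges is $|p|^2+2r^2$, which forces $p=0$, and then $|z-\gamma^{2k}|$ cannot be constant in $k$.

## V. Conclusion

For bounded errors and ranges of at least twice the tolerance, this article has determined how many UWB-IO samples must be recorded or compared in the worst case. The numbers are exact when a sufficiently large constant factor is allowed, and optimal in order for a factor $1+\varepsilon$. In the logs of Theorem 1, the samples are far apart compared with $\delta$. It remains open whether densely sampled logs admit smaller numbers, and what the numbers are when roll and pitch are also unknown.

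## Appendix: Theoretical Analysis

### A. Proofs of Lemmas 3 and 4

*Lemma 3.* The inequality $|\varphi_s|\le\delta$ says that $(d-\delta)^2\le\rho_s^2\le(d+\delta)^2$. This gives the first claim.

Suppose that $|\varphi_s|\le\lambda\delta$. Then $\rho_s^2\le(d+\lambda\delta)^2$, so $\rho_s-d\le\lambda\delta$. In the other direction,
$$d^2-\rho_s^2\le2d\lambda\delta,\qquad (d-\delta)^2-\rho_s^2\le2d(\lambda-1)\delta .$$
Divide the first inequality by $d+\rho_s\ge d$, and the second by $d-\delta+\rho_s\ge d/2$. This gives $d-\rho_s\le2\lambda\delta$ and $d-\rho_s\le(4\lambda-3)\delta$. ∎

*Lemma 4.* (a) The bound $K_*\le K_0$ is immediate. If every sublist of at most $K_0$ samples is consistent, then some $(\kappa,0)$-stack is consistent, and so $F_{\kappa\delta}(D)\ne\emptyset$. Hence $H\le K_0$.

The last bound uses the peeling argument of [14]. For $m=1,\dots,q+1$, let $S_m$ be a $(\kappa,0)$-stack of size at most $K_0$ for the samples outside $S_1,\dots,S_{m-1}$. Let $S$ be the union of these disjoint sublists. A pose in $F^q_\delta(S)$ fits some $S_m$ entirely within $\delta$. It therefore fits all of $D\setminus S$ within $\kappa\delta$, and so lies in $F^q_{\kappa\delta}(D)$.

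(b) Repeat the log $q+1$ times. Suppose that a sublist $S$ omits a copy of an essential sample. The pose witnessing that sample misses at most $q$ samples of $S$ at tolerance $\delta$, but misses $q+1$ samples of the repeated log by more than $\kappa\delta$. Hence a stack must contain all $(q+1)k$ copies. The case $q=0$ gives the claim about $K_*$. ∎

### B. Proof of Theorem 1

For $n=2$, consider a sample and a pose whose entry in Table II is $c$. The predicted range is $|p-c|$ if their signs agree, and $|p+c|$ otherwise.

Off the diagonal, the table satisfies $\operatorname{Re}(\bar c\,p)=0$ and $|c|^2+|p|^2=d^2$, so both values equal $d$. On the diagonal, $|p+c|^2$ takes the values $25,25,20,20$, which equal $d^2$, while $|p-c|^2$ takes the values $9,9,36,36$. Each pose thus misses exactly one sample, a different one for each pose. The miss is $2$ or $6-\sqrt{20}$, and both exceed $1$.

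For $n=3$, the horizontal part of $p+R_\theta b-a$ is, by (1),
$$\omega^l\big(\beta-(\omega^{k-l}+\omega^{l-k})\alpha\big).$$
Its modulus is $|\beta+\alpha|$ if $k\ne l$, and $|\beta-2\alpha|$ if $k=l$. The vertical part is $\zeta-h$.

In every entry of Table III, the first and third numbers sum to $d^2$. Off the diagonal, so do the second and third. The only misses therefore occur on the diagonal with $k=l$. They equal $\sqrt{67/3}-\sqrt{31/3}$ or $\sqrt8-\sqrt2$, and both exceed $1$. This proves (i).

Let $f_k=\rho_{s_k}^2-d_k^2\in\mathcal V$. By (i), the matrix $(f_k(g_l))$ is diagonal and nonsingular, so $f_1,\dots,f_L$ is a basis of $\mathcal V$. Expanding the constant function in this basis gives
$$1=\sum_{k=1}^L\frac{f_k(g)}{f_k(g_k)}\qquad\text{for every pose }g .\tag{2}$$
The tables show that $|f_k(g_k)|\ge6$ and $d_k\le5$. If $g$ fitted every sample within $1/16$, then
$$|f_k(g)|\le\tfrac1{16}\big(10+\tfrac1{16}\big)<\tfrac23 .$$
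The right side of (2) would be less than $9\cdot\frac23\cdot\frac16=1$. This proves (ii).

Now take any $\delta$ with $0\le\delta\le1/(16\kappa)$. Assumption 1 holds. Every $L-1$ samples are consistent, but $F_{\kappa\delta}(D)$ is empty, so $H\ge L$. All $L$ samples are essential, so $K_q\ge(q+1)L$ by Lemma 4(b). Finally, $s_1,\dots,s_{L-1}$ is a consistent log with $L-1$ essential samples, so $K_*\ge L-1$. ∎

### C. Proof of Theorem 2

Lemma 1 gives a sublist $B$ with $|B|\le L$ such that
$$\varphi_s=\sum_{l\in B}\lambda_{sl}\varphi_l,\qquad|\lambda_{sl}|\le1,\qquad s\in D.\tag{3}$$
If $g\in F_\delta(B)$, then $|\varphi_s(g)|\le L\delta$ for all $s$. By Lemma 3, $g\in F_{2L\delta}(D)$. Hence $K_0(\kappa)\le L$ for $\kappa\ge2L$, and Lemma 4(a) bounds $H$ and $K_q$.

If $D$ is consistent, fix $g_0\in F_\delta(D)$ and apply Lemma 1 in $\mathcal V$ modulo constants. Then $|B|\le L-1$, and (3) holds up to an additive constant. For $g\in F_\delta(B)$,
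$$|\varphi_s(g)|\le|\varphi_s(g_0)|+\sum_{l\in B}|\varphi_l(g)-\varphi_l(g_0)|\le(2L-1)\delta .$$
By Lemma 3, $K_*(\kappa)\le L-1$ for $\kappa\ge4L-2=4n+22$. Theorem 1 supplies the matching lower bounds. ∎

### D. Proof of Theorem 3

**1) Upper bound.** Each iteration of Algorithm 1 adds a new sample, so the algorithm stops. By Lemma 3 with $\lambda=1+\varepsilon/4$, its output is a $(1+\varepsilon,0)$-stack. By Lemma 4(a), it suffices to show that there are $O(\varepsilon^{-n/2})$ iterations. If $\delta=0$, there are none, by (3). Otherwise rescale lengths so that $\delta=1$, which makes every $d\ge2$. All implied constants below are absolute.

*Step 1: Clusters.* On $F_4(B)$, each $l\in B$ satisfies
$$|\varphi_l|\le\frac{4(2d_l+4)+1}{2d_l}<9 .$$
Partition $[-1,1]^{B}$ into $O(1)$ cubes of side $1/4860$. A *cluster* consists of the samples whose coefficient vectors in (3) lie in one cube. Two samples $s,s'$ of a cluster satisfy
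$$|\varphi_s-\varphi_{s'}|\le\frac{9\cdot9}{4860}=\frac1{60}\qquad\text{on }F_4(B).\tag{4}$$
Fix a cluster from which the loop adds a sample, and let $o=(a_o,b_o,d_o)$ be the first such sample. We count the later iterations that add a sample of this cluster.

*Step 2: Lines of sight.* For a unit vector $\nu$, put $x=(\nu,\theta)$. For $t\in I=[-\frac32,\frac32]$, define the pose
$$g(x,t)=\big(a_o-R_\theta b_o+(d_o+t)\nu,\ \theta\big),$$
so that $\rho_o(g(x,t))=d_o+t$. Let $X=\{x: g(x,0)\in F_2(B)\}$. Every predicted range is $1$-Lipschitz in $p$, which has two consequences.

- Every pose in $F_1(B\cup\{o\})$ equals $g(x,t)$ for some $x\in X$ and $|t|\le1$.
- For all $x\in X$ and $t\in I$, we have $g(x,t)\in F_4(B)$.

For fixed $x\in X$, each $\varphi_s(g(x,t))$ is a quadratic polynomial in $t$. In particular,
$$\varphi_o(g(x,t))=t+\frac{t^2-1}{2d_o}.$$
This function has derivative in $[\frac14,\frac74]$ on $I$. It is at most $-\frac{19}{16}$ at $t=-\frac32$, and at least $\frac32$ at $t=\frac32$.

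By Markov's inequality, a quadratic bounded by $1/60$ on $I$ has derivative bounded by $\frac83\cdot\frac1{60}<\frac1{20}$ there. Hence (4) gives, for all $s,s'$ in the cluster,
$$\tfrac15\le\partial_t\varphi_s\le2,\qquad|\partial_t\varphi_s-\partial_t\varphi_{s'}|\le\tfrac1{20},\qquad \varphi_s\big|_{t=-3/2}<-1,\qquad \varphi_s\big|_{t=3/2}>1.\tag{5}$$

*Step 3: Charts.* Define
$$\Lambda(x)=\big(\varphi_l(g(x,t))/9\big)_{l\in B,\ t\in\{-1,0,1\}}\in[-1,1]^{3|B|}.$$
In the variables $(\nu,\cos\theta,\sin\theta)$, both $X$ and $\Lambda$ are described by $O(1)$ polynomials of degree $O(1)$. By the Tarski–Seidenberg theorem, so is $Y=\Lambda(X)$. Also $\dim Y\le\dim X\le n$. Lemma 2 therefore covers $Y$ by $O(1)$ charts $\chi:(0,1)^n\to Y$.

By (3) and quadratic interpolation in $t$, we can write $\varphi_s(g(x,t))=Q_s(\Lambda(x),t)$. Here $Q_s$ is linear in its first argument and quadratic in $t$, with coefficients $O(1)$.

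On a chart, put $h_s(u,t)=Q_s(\chi(u),t)$. Its derivatives of order at most two are $O(1)$. For $s$ in the cluster, these functions satisfy (5), because $\chi$ takes values in $Y$. Hence $h_s(u,t)=1$ has a unique root $t=\tau_s(u)$, which lies in the interior of $I$. By the implicit function theorem and $\partial_th_s\ge1/5$, the gradient and Hessian of $\tau_s$ have norm at most an absolute constant $A$.

*Step 4: Counting.* Suppose that iteration $k$ uses the pose $g(x_k,t_k)$ and adds the sample $s_k$. Choose a chart and a point $u_k$ with $\chi(u_k)=\Lambda(x_k)$. We count the iterations that use one fixed chart and have $h_{s_k}(u_k,t_k)>1+\varepsilon/4$. Those with $h_{s_k}(u_k,t_k)<-1-\varepsilon/4$ are counted in the same way after replacing $(t,h)$ by $(-t,-h)$, which preserves (5).

Write $h_k,\tau_k$ for $h_{s_k},\tau_{s_k}$, and put $v_k=t_k-\tau_k(u_k)$. By (5), $\varepsilon/8<v_k<3$.

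Let $j<k$ be two such iterations. At iteration $k$, the sample $s_j$ is already in $S$, so $t_k\le\tau_j(u_k)$. Thus
$$\tau_j(u_k)-\tau_k(u_k)\ge v_k .\tag{6}$$
At iteration $j$, the sample $s_j$ was a maximizer, so $h_k(u_j,t_j)\le h_j(u_j,t_j)$. Decreasing $t$ by $v_j$ and using the second inequality of (5) gives
$$h_k(u_j,\tau_j(u_j))\le1+v_j/20 .$$
Since $\partial_th_k\ge1/5$, it follows that
$$\tau_k(u_j)-\tau_j(u_j)\ge-v_j/4 .\tag{7}$$

Suppose that $v_j,v_k\in[v,2v)$. Put $\Delta=u_k-u_j$, $\xi_k=\nabla\tau_k(u_k)$ and $w_k=(A+1)u_k-\xi_k$. Adding (6) and (7), and applying Taylor's theorem on the cube, gives
$$\begin{aligned}\frac v2&\le[\tau_j(u_k)-\tau_j(u_j)]+[\tau_k(u_j)-\tau_k(u_k)]\\&\le(A\Delta-\xi_k+\xi_j)^T\Delta\ \le\ \tfrac14\|w_k-w_j\|^2 .\end{aligned}$$
The last step uses $y^T\Delta\le\frac14\|y+\Delta\|^2$.

The points $w_k$ with $v_k\in[v,2v)$ are therefore $\sqrt{2v}$-separated, and they lie in a ball of radius $O(1)$ in $\mathbb R^n$. For $v\le3$, there are $O(v^{-n/2})$ of them. Summing over $v=2^m\varepsilon/8$, $m\ge0$, gives $O(\varepsilon^{-n/2})$. There are $O(1)$ clusters, charts and signs, so the upper bound follows.

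**2) Lower bound.** Let $\delta=1$ and $s_0=(0,0,4)$. For a unit vector $\nu$ and an angle $\psi$, put $x=(\nu,\psi)$ and
$$s_x=\big(-\nu/2,\ R_\psi^T\nu/2,\ 3-3\varepsilon\big).$$
Assumption 1 holds because $\varepsilon\le1/3$. For $y=(\mu,\theta)$ with $\mu$ a unit vector, let $g_y=(3\mu,\theta)$. This pose fits $s_0$ within $1$.

With $\nu'=R_{\theta-\psi}\nu$, the range that $g_y$ predicts for $s_x$ is $\rho=\|3\mu+\nu/2+\nu'/2\|\in[2,4]$, and
$$\rho^2=16-\tfrac32\|\mu-\nu\|^2-\tfrac32\|\mu-\nu'\|^2-\tfrac14\|\nu-\nu'\|^2 .\tag{8}$$
Use the metric
$$\operatorname{dist}(x,y)=\max\{\|\mu-\nu\|,\ |e^{\mathrm i\theta}-e^{\mathrm i\psi}|\}.$$
Let $M$ be the set of those $y$ for which the horizontal part of $\mu$ has norm at least $1/2$. We need two facts.

*Fact A: $g_x$ misses $s_x$ by $1+3\varepsilon$.* Indeed, $\rho=4$ in this case.

*Fact B: if $y\in M$ and $g_y$ misses $s_x$ by more than $1$, then $\operatorname{dist}(x,y)<16\sqrt\varepsilon$.* Since $\rho\ge2$, such a miss means $\rho>4-3\varepsilon$, and so $\rho^2>16-24\varepsilon$. By (8), both $\|\mu-\nu\|$ and $\|\mu-\nu'\|$ are less than $4\sqrt\varepsilon$. Hence
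$$\tfrac12|e^{\mathrm i\theta}-e^{\mathrm i\psi}|\le\|\mu-R_{\theta-\psi}\mu\|\le\|\mu-\nu'\|+\|\nu-\mu\|<8\sqrt\varepsilon .$$

The set $M$ is a fixed $n$-dimensional manifold, possibly with boundary. It therefore contains a nonempty $32\sqrt\varepsilon$-separated set $Z$ with $|Z|=\Omega(\varepsilon^{-n/2})$.

To bound $K_*$ and $K_q$, fix $y_0\in Z$. Take the log consisting of $s_0$ and the samples $s_x$ for $x\in Z\setminus\{y_0\}$. By Fact B, $g_{y_0}$ fits this log within $1$. By Facts A and B, each $s_x$ is essential for $\kappa=1+\varepsilon$. Lemma 4(b) shows that $K_*$ and $K_q/(q+1)$ are at least $|Z|-1$. They are also at least $1$ by Theorem 1, and hence at least $|Z|/2$.

To bound $H$, take $s_0$ and the samples $s_x$ for $x$ in a finite $\varepsilon/2$-dense set of all pairs $(\nu,\psi)$. By Fact B, each $s_x$ is missed at tolerance $1$ by at most one of the poses $g_y$ with $y\in Z$. So every sublist of fewer than $|Z|$ samples is consistent.

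On the other hand, a pose that fits $s_0$ within $1+\varepsilon$ has the form $(r\mu,\theta)$ with $\|\mu\|=1$ and $r\ge3-\varepsilon$. Choose $x$ in the dense set within $\varepsilon/2$ of $(\mu,\theta)$. Then $\|\nu-\mu\|\le\varepsilon/2$ and $\|\nu'-\mu\|\le\varepsilon$. The range that this pose predicts for $s_x$ is at least
$$r+1-\tfrac34\varepsilon\ >\ 4-2\varepsilon\ =\ (3-3\varepsilon)+(1+\varepsilon).$$
Thus no pose fits the whole log within $1+\varepsilon$, and $H(1+\varepsilon)\ge|Z|$. ∎

## References

[1] K. Ze, W. Wang, S. Yue, G. Sun, K. Liu, and J. Lü, "Relative pose estimation for nonholonomic robot formation with UWB-IO measurements," arXiv:2411.05481, 2024.

[2] X. S. Zhou and S. I. Roumeliotis, "Robot-to-robot relative pose estimation from range measurements," *IEEE Trans. Robot.*, vol. 24, no. 6, 2008.

[3] B. Jiang, B. D. O. Anderson, and H. Hmam, "3D mobile localization using distance-only measurements," arXiv:1711.00793, 2017.

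[4] T. H. Nguyen and L. Xie, "Relative transformation estimation based on fusion of odometry and UWB ranging data," *IEEE Trans. Robot.*, vol. 39, no. 4, 2023.

[5] G. Chowdhary and E. Johnson, "A singular value maximizing data recording algorithm for concurrent learning," in *Proc. Amer. Control Conf.*, 2011.

[6] S. Chen, Y. Li, and W. Dong, "High-performance relative localization based on key-node seeking considering aerial drags using range and odometry measurements," *IEEE Trans. Ind. Electron.*, 2023.

[7] J. G. Mangelson, D. Dominic, R. M. Eustice, and R. Vasudevan, "Pairwise consistent measurement set maximization for robust multi-robot map merging," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2018.

[8] B. Forsgren, R. Vasudevan, M. Kaess, T. W. McLain, and J. G. Mangelson, "Group-$k$ consistent measurement set maximization for robust outlier detection," in *Proc. IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 2022.

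[9] H. Maehara, "Helly-type theorems for spheres," *Discrete Comput. Geom.*, vol. 4, 1989.

[10] M. Deza and P. Frankl, "A Helly type theorem for hypersurfaces," *J. Combin. Theory Ser. A*, vol. 45, 1987.

[11] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[12] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," arXiv:2310.00175, 2023.

[13] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, no. 4, 2004.

[14] P. K. Agarwal, S. Har-Peled, and H. Yu, "Robust shape fitting via peeling and grating coresets," *Discrete Comput. Geom.*, vol. 39, 2008.

[15] G. Binyamini and D. Novikov, "The Yomdin–Gromov algebraic lemma revisited," *Arnold Math. J.*, vol. 7, 2021.

[16] J. W. Blankenship and J. E. Falk, "Infinitely constrained optimization problems," *J. Optim. Theory Appl.*, vol. 19, 1976.

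[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.
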